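# How Many Directed Graphs Does It Take to Explain the Zero Partial Correlations of a Linear Model with Correlated Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spirtes, Richardson, Meek, Scheines and Glymour (1996) justified d-separation for linear models with correlated errors one zero partial correlation at a time. For each zero they built a latent variable graph that reproduces the covariance matrix with uncorrelated errors and explains that zero by a d-separation. We determine how many such graphs are needed when the path diagram is connected, is not complete, and has only double-headed arrows. If each graph must linearly reproduce the whole model, the answer is the chromatic number of the crossing graph of the diagram's minimal separators, which can be exponential.

We also construct normal distributions on 2k variables for which any one latent variable model reproducing the distribution explains at most a fraction $(k/2)(2/3)^{k-2}$ of the zero partial correlations. This holds for linear models with uncorrelated errors, feedback allowed, and for recursive models with independent errors and arbitrary nonlinear equations. The 1996 construction comes within a factor of six of this bound.

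---

A correlation between errors in a structural equation model (SEM) is usually read as shorthand for an unspecified causal connection. Spirtes et al. (1996) showed that replacing each double-headed arrow by a latent common cause gives a directed graph, Transform(*G*), with the right d-separations but possibly too few covariance matrices. Their soundness proof therefore uses a second directed graph, obtained from a triangular factorization of the error covariance matrix. This graph reproduces the covariance matrix, but it is tailored to the partial correlation in question. We ask how much of that tailoring a better construction could avoid.

It is known when one acyclic graph suffices. For a diagram with only double-headed arrows, Drton and Yu (2010) showed that latent causes placed on the cliques reproduce the whole model exactly when the diagram is chordal. Fox, Käufl and Drton (2015) showed, in the larger class of chain graphs, that no other acyclic linear latent variable model removes the need for chordality. In our terms these results give a lower bound of two graphs. Theorem 1 gives the exact number, and allows feedback.

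Wood and Spekkens (2015) showed that correlations violating a Bell inequality force an acyclic causal model to leave some independence unexplained. Theorem 2 gives normal distributions that force almost all zero partial correlations to be left unexplained. Representing an independence relation by several graphs is an old idea (see Pearl 1988, Chapter 3), but here Transform(*G*) already represents the relation perfectly. The whole cost comes from having to reproduce the distribution as well. Standard terminology and the quoted results are in the Appendix.

Let $G$ be an undirected graph on a set $V$ of measured variables, with its edges read as double-headed arrows. Its model $M(G)$ is the set of positive definite matrices that vanish at the non-edges. For distinct $x,y\in A\subseteq V$, the **statement** $(x,y;A)$ asserts that $\rho_{xy.Z}=0$, where $Z=A\setminus\{x,y\}$. We identify it with $(y,x;A)$.

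By Theorems 2 and 3 of Spirtes et al. (1996), the statement holds throughout $M(G)$ if and only if $x$ and $y$ lie in different components of the induced subgraph $G[A]$. We then say that $G$ **entails** it. A matrix in $M(G)$ is **faithful** if it satisfies no other statement. The unfaithful matrices lie in finitely many proper algebraic subsets, so almost every member of $M(G)$ is faithful.

A **latent graph** $D$ is any finite directed graph whose vertices include $V$. It may have cycles, edges between measured variables, and edges into latent variables. $M(D)$ is the set of covariance matrices on $V$ produced by linear SEMs on $D$ with uncorrelated errors. We say that $D$ **explains** $(x,y;A)$ if $x$ and $y$ are d-separated in $D$ given $A\setminus\{x,y\}$. The **cover number** $c(G)$ is the least number of latent graphs $D_1,\dots,D_c$ such that $M(G)\subseteq M(D_i)$ for all $i$ and every statement entailed by $G$ is explained by some $D_i$.

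Call $A\subseteq V$ **ancestral** if it contains all of its measured ancestors in $D$. Suppose $D$ explains $(x,y;A)$. The moral graph criterion (M) of the Appendix gives two facts.

* **(F1)** $D$ explains $(x,y;\mathrm{An}(A)\cap V)$. The moral graph is unchanged and the separating set has grown.
* **(F2)** $D$ explains $(x,y;A_0)$ for each ancestral $A_0\subseteq A$ containing $x$ and $y$. The new moral graph is a subgraph of the old one and has no vertex in $A\setminus A_0$.

All square integrable variables under discussion are centered, and $\langle g,h\rangle=E(gh)$. We write $h^W$ for the residual of $h$ after linear regression on $X_W$. For $x\in A$, put

$$r_x^A=\sum_{w\in A}K_{xw}X_w,\qquad K=(\Sigma_{AA})^{-1}.$$

This variable is orthogonal to $X_w$ for each $w\in A\setminus\{x\}$.

Both lower bounds rest on the following inequality. It is related to the covariance decompositions of Drton and Yu (2010) and Kela et al. (2020). We state it for projections so that it applies when measured variables influence one another.

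**Lemma 1:** Let $P$ and $P'$ be commuting orthogonal projections. If $Pe=e$, $Pf=0$, $P'e'=e'$ and $P'f'=0$, then

$$|\langle e,e'\rangle|\le\|e-f'\|\,\|e'-f\|.\tag{1}$$

**Proof.** We have $\langle e,e'\rangle=\langle Pe,P'e'\rangle=\langle P'e,Pe'\rangle=\langle P'(e-f'),P(e'-f)\rangle$. Apply the Cauchy–Schwarz inequality. ∴

The next lemma supplies the projections in the linear case. It is in the spirit of trek separation (Sullivant et al. 2010).

**Lemma 2:** Consider a linear SEM on $D$. Suppose $A$ is ancestral and $D$ explains $(x,y;A)$. Then there is an orthogonal projection $P$ onto the span of some of the errors such that, for every ancestral $W\subseteq A$, $P$ fixes $(r_x^A)^W$ and annihilates $(r_y^A)^W$. Any two projections of this kind commute.

**Proof.** Delete $A\setminus\{x,y\}$ from the moral graph $D^m(A)$. Let $U_1$ be the component of $x$, and let $U_2$ consist of all other remaining vertices. Then $y\in U_2$, and each latent ancestor of $A$ is in exactly one of $U_1,U_2$. Families are cliques of $D^m(A)$, so none meets both sets. Let $P$ project onto the span of the errors $\varepsilon_w$ for which $w\in\mathrm{An}(A)$ and the family of $w$ meets $U_1$.

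Let $W\subseteq A$ be ancestral. Each $\varepsilon_w$ is a linear combination of the variables in the family of $w$. Comparing dimensions, the errors and the variables indexed by $\mathrm{An}(W)$ therefore span the same space.

Take $h\in\operatorname{span}X_W$ and expand it in these errors. Then $Ph$ is a combination of variables in $\mathrm{An}(W)\setminus U_2$, and $h-Ph$ is a combination of variables in $\mathrm{An}(W)\setminus U_1$. A latent variable can occur in at most one of the two combinations. It does not occur in their sum, and the variables are linearly independent, so it occurs in neither. Thus

$$Ph\in\operatorname{span}X_{W\setminus\{y\}},\qquad h-Ph\in\operatorname{span}X_{W\setminus\{x\}}.\tag{2}$$

Apply (2) with $W=A$. For $h=r_x^A$ it gives $\|h-Ph\|^2=\langle h,h-Ph\rangle=0$. For $h=r_y^A$ it gives $\|Ph\|^2=\langle h,Ph\rangle=0$.

For general $W$, (2) shows that $P$ preserves $\operatorname{span}X_W$. Being self-adjoint, $P$ commutes with the map $h\mapsto h^W$, which proves the first claim. The second holds because the errors are orthogonal. ∴

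A component of $G-S$ is **full** if every vertex of $S$ has a neighbor in it. The set $S$ is a **minimal separator** if $G-S$ has at least two full components. If $x$ and $y$ lie in different full components, we say that $(x,y;V\setminus S)$ is a **statement for** $S$. A minimal separator $T$ **crosses** $S$ if it meets two components of $G-S$.

Suppose $T$ crosses $S$, and take two vertices of $T$ in different components of $G-S$. They can be joined through any full component of $G-T$, so $S$ meets every such component. Hence crossing is symmetric, and $T$ also meets every full component of $G-S$. The **crossing graph** of $G$, studied by Parra and Scheffler (1997), has the minimal separators as vertices and the crossing pairs as edges.

**Lemma 3:** If $M(G)\subseteq M(D)$ and the minimal separators $S$ and $T$ cross, then $D$ does not explain both a statement for $S$ and a statement for $T$.

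**Proof.** Put $A=V\setminus S$, $A'=V\setminus T$ and $W=A\cap A'$. Suppose $D$ explains $(x,y;A)$ and $(x',y';A')$. Here $x,y$ lie in full components $C_1,C_2$ of $G-S$, and $x',y'$ lie in full components $C'_1,C'_2$ of $G-T$.

Adding any vertex of $S$ to $A$ connects $x$ to $y$. Since $M(D)$ contains a matrix faithful to $G$, (F1) forces $A$ to be ancestral. The same holds for $A'$, and hence for $W$. We now find a matrix in $M(G)$ that violates (1).

The set $T$ meets $C_1$. Choose a path in $C_1$ from $x$ to a vertex $t_1\in T$ that has no other vertex in $T$; possibly $t_1=x$. Choose $t_2\in T\cap C_2$ in the same way, starting from $y$. Form $G'$ from $G$ by deleting every edge incident to $T\setminus\{t_1,t_2\}$.

For $i,j\in\{1,2\}$, choose a neighbor $w_{ij}\in C'_j$ of $t_i$. Define a symmetric matrix $\Sigma_0$ as follows.

* Its diagonal entries are $1/|C'_j|$ on $C'_j$, for $j=1,2$, and 1 elsewhere.
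* Its entry at $(t_i,w_{ij})$ is $2/3$, except that it is $-2/3$ for $i=j=2$.
* All other entries are zero.

Let $\Delta$ be the sum of the Laplacians of $G[C'_1]$ and $G[C'_2]$, padded with zeros, and let $\Sigma_\lambda=\Sigma_0+\lambda\Delta$. (Imitating contraction by a large Laplacian term is a device from Colin de Verdière 1998.)

The kernel of $\Delta$ consists of the vectors that are constant on each $C'_j$. As a basis, take the indicators of $C'_1$, $C'_2$ and the remaining single vertices. In this basis the quadratic form of $\Sigma_0$ is the direct sum of an identity matrix and the following matrix, indexed by $t_1,t_2,C'_1,C'_2$:

$$R=\begin{pmatrix}1&0&2/3&2/3\\0&1&2/3&-2/3\\2/3&2/3&1&0\\2/3&-2/3&0&1\end{pmatrix}.$$

The eigenvalues of $R$ are $1\pm2\sqrt2/3>0$. So $\Sigma_0$ is positive definite on the kernel of the positive semidefinite matrix $\Delta$, and $\Sigma_\lambda\in M(G')$ for all large $\lambda$. Put $p_j=\sum_{w\in C'_j}X_w$. Under $\Sigma_\lambda$, the covariance matrix of $(X_{t_1},X_{t_2},p_1,p_2)$ is $R$.

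We need two estimates as $\lambda\to\infty$. First, $C'_j$ is a connected component of $G[A']$. The inverse of the corresponding block of $\Sigma_\lambda$ is therefore the all-ones matrix plus $O(1/\lambda)$. Every $\|X_w\|$ is $O(\lambda^{1/2})$, so

$$\|r_{x'}^{A'}-p_1\|\to0,\qquad\|r_{y'}^{A'}-p_2\|\to0.$$

Second, regression on $X_W$ changes each of $X_{t_1},X_{t_2},p_1,p_2$ by $O(\lambda^{-1/2})$ in norm. To see this, note that their covariances with $X_W$ are bounded and vanish outside $W\cap C'_1$ and $W\cap C'_2$. These two sets index diagonal blocks of the block diagonal matrix $(\Sigma_\lambda)_{WW}$. Since $S$ meets $C'_j$, the set $W\cap C'_j$ is a proper subset of $C'_j$. Proper principal submatrices of the Laplacian of a connected graph are positive definite, so these blocks have inverses of size $O(1/\lambda)$.

Now set

$$e=X_{t_1}^W,\quad f=\tfrac23X_{t_2}^W,\quad e'=(r_{x'}^{A'})^W,\quad f'=\tfrac23(r_{y'}^{A'})^W.$$

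The left side of (1) tends to $2/3$ and the right side to $5/9$. Fix a large $\lambda$ for which (1) fails. By continuity it also fails for some nearby $\Sigma\in M(G')$ that is faithful to $G'$.

For this $\Sigma$, the variable $r_x^A$ involves only the component of $x$ in $G'[A]$. That component contains $t_1$ and lies in $W\cup\{t_1\}$. The coefficient of $X_{t_1}$ is nonzero, by faithfulness or because $x=t_1$. Hence $(r_x^A)^W$ is a nonzero multiple of $e$. Likewise $(r_y^A)^W$ is a nonzero multiple of $f$. But $\Sigma\in M(G')\subseteq M(D)$, so Lemmas 1 and 2 imply (1), a contradiction. ∴

**Theorem 1:** If $G$ is connected and not complete, then $c(G)$ is the chromatic number of the crossing graph of $G$. The minimum is attained by acyclic latent graphs with $|V|$ latent variables, in which every edge goes from a latent to a measured variable.

**Proof.** Given a cover $D_1,\dots,D_c$, choose a statement for each minimal separator. Color the separator by the index of a graph that explains this statement. By Lemma 3 the coloring is proper.

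Conversely, take a color class of a proper coloring and extend it to a maximal non-crossing family. Turn each member of the family into a clique. By (PS) in the Appendix, the resulting graph $H$ is chordal. For $S$ in the family, no added edge joins two components of $G-S$. So $H-S$ and $G-S$ have the same components.

We apply the construction of Spirtes et al. (1996) along a perfect elimination ordering $x_1,\dots,x_n$ of $H$. Let $D(H)$ have latent variables $L_1,\dots,L_n$, with edges from $L_i$ to $x_i$ and to the later neighbors of $x_i$. Given $\Sigma\in M(G)$, choose $\delta>0$ with $\Sigma-\delta\,\mathrm{Id}$ positive definite. Column $i$ of its Cholesky factor is supported on the children of $L_i$. Use these columns as coefficients, and give the latent variables variance 1 and the errors of the measured variables variance $\delta$. This shows that $\Sigma\in M(D(H))$.

In $D(H)$, measured variables have no children, and two of them share a parent exactly when they are adjacent in $H$. Therefore

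$$D(H)\text{ explains }(x,y;A)\iff x,y\text{ lie in different components of }H[A].\tag{3}$$

If $G$ entails $(x,y;A)$, then $V\setminus A$ contains a minimal separator $S$ that separates $x$ from $y$. By (3), the graph built from the color class of $S$ explains the statement. ∴

Let $\mathrm{sep}(G)$ be the number of minimal separators, and let $n=|V|$. By (PS), a non-crossing family has fewer than $n$ members. Theorem 1 therefore gives

$$\mathrm{sep}(G)/n\le c(G)\le\mathrm{sep}(G).$$

In particular $c(G)=O(n\varphi^n)$, where $\varphi$ is the golden ratio (Fomin and Villanger 2012; Gaspers and Mackenzie 2018). In the other direction, join two vertices by $r$ paths with three interior vertices each (Fomin et al. 2008). This graph has at least $3^r$ minimal separators, so its cover number is at least $3^{(n-2)/3}/n$.

Theorem 1 requires each latent graph to reproduce the whole model, and to do so linearly. The next example shows that an exponential loss remains for a single distribution, even with nonlinear equations.

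For $k\ge2$, let $G_k$ consist of two cliques $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$, called the **sides**, together with the edges $a_ib_i$. A set is **pair-free** if it contains no pair $\{a_i,b_i\}$. Then $G_k$ entails $(x,y;A)$ exactly when $A$ is pair-free and $x,y$ are on opposite sides. There are $3^{k-2}$ entailed statements for each of the $k(k-1)$ choices of $a_p,b_q$ with $p\ne q$.

The minimal separators of $G_k$ are the sets $\{b_i:i\in I\}\cup\{a_i:i\notin I\}$, where $I$ is a nonempty proper set of indices. Two of them cross exactly when their index sets are incomparable. By Theorem 1 and the theorems of Sperner and Dilworth, $c(G_k)=\binom{k}{\lfloor k/2\rfloor}$.

Put $s=1/(5k^2)$ and $\gamma=1-s/5$. Let $N$ be the $k\times k$ matrix with zero diagonal and ones elsewhere. Listing the $a$'s first, define

$$\Sigma^*=\begin{pmatrix}\mathrm{Id}+sN&\gamma\,\mathrm{Id}\\\gamma\,\mathrm{Id}&\mathrm{Id}-sN\end{pmatrix}.$$

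The square of $\Sigma^*-\mathrm{Id}$ is block diagonal with both blocks equal to $s^2N^2+\gamma^2\mathrm{Id}$. Its norm is less than $s^2k^2+\gamma=1$, so $\Sigma^*\in M(G_k)$.

**Lemma 4:** Let $I,J$ be disjoint nonempty sets of indices, and let $W$ be a pair-free set using no index in $I\cup J$. Put $\alpha_I=\sum_{i\in I}X_{a_i}^W$ and $\beta_I=\sum_{i\in I}X_{b_i}^W$, and similarly for $J$. Under $\Sigma^*$, both $|\langle\alpha_I,\alpha_J\rangle|$ and $|\langle\beta_I,\beta_J\rangle|$ are strictly greater than $\|\alpha_I-\beta_I\|\,\|\alpha_J-\beta_J\|$.

**Proof.** Let $W$ contain $l$ of the $a$'s, and take $i\in I$, $j\in J$. The $b$'s in $W$ are uncorrelated with those $a$'s and with $a_i,a_j$. Hence

$$\langle X_{a_i}^W,X_{a_j}^W\rangle=s-\frac{ls^2}{1+(l-1)s}=\frac{s(1-s)}{1+(l-1)s}>\frac s2.$$

The same calculation with $-s$ gives $|\langle X_{b_i}^W,X_{b_j}^W\rangle|\ge s$. Neither value depends on $i,j$, so both inner products in the lemma exceed $|I||J|s/2$ in absolute value.

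The differences $X_{a_i}-X_{b_i}$ are uncorrelated and have variance $2s/5$. Taking residuals does not increase norms, so the product of norms is at most $(2s/5)\sqrt{|I||J|}$. ∴

For nonlinear models, conditional expectations take the place of the projections of Lemma 2. The blocks used below play the role of the c-components of Tian and Pearl (2002).

**Lemma 5:** Let $\Sigma\in M(G_k)$ be faithful. Consider a recursive SEM on $D$ whose measured variables are a subset $V$ of the vertices of $G_k$, with distribution $N(0,\Sigma_{VV})$. Suppose $A,A'$ are ancestral and $D$ explains $(u,v;A)$ and $(u,v;A')$. Put $W=A\cap A'$. Let $x\in A\setminus W$ and $x'\in A'\setminus W$ be such that $W\cup\{x\}$ and $W\cup\{x'\}$ are ancestral. Then there are commuting orthogonal projections $P,P'$ such that:

* $P$ fixes $X_x^W$ and annihilates $X_z^W$ for each $z\in A$ on the side opposite to $x$;
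* $P'$ fixes $X_{x'}^W$ and annihilates $X_z^W$ for each $z\in A'$ on the side opposite to $x'$.

**Proof.** Add each error to $D$ as a latent parent of its variable. This changes no d-separation among the old vertices, and each old variable becomes a function of its parents.

Define a **block** to be either a component of $D^m(W)-W$ or a single error vertex outside $\mathrm{An}(W)$. Since $W$ is ancestral, blocks contain only latent vertices. The blocks are mutually independent given $X_W$. For blocks of the first kind this follows from (M). The errors outside $\mathrm{An}(W)$ are mutually independent and jointly independent of all the variables in $\mathrm{An}(W)$.

Let $Y$ be the union of the blocks containing a vertex from which some directed path reaches $x$ while avoiding $W$. All vertices of such a path except $x$ are latent, because $W\cup\{x\}$ is ancestral. Repeated substitution in the structural equations shows that $X_x$ is a function of $X_W$ and $X_Y$. Define $Y'$ from $x'$ in the same way, and put

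$$P=E(\,\cdot\mid X_W,X_Y),\qquad P'=E(\,\cdot\mid X_W,X_{Y'}).$$

By the conditional independence of the blocks, $PP'$ and $P'P$ both equal $E(\,\cdot\mid X_W,X_{Y\cap Y'})$. Also $P$ fixes $X_x^W$. By symmetry it remains only to prove the annihilation claim for $P$.

By faithfulness, $A$ is pair-free and $u,v$ are on opposite sides. Name them so that $u$ is on the side of $x$. List $A\setminus W$ as $z_1=x,z_2,\dots,z_r$, with the vertices after $x$ in topological order. Put $A_0=W$ and $A_t=W\cup\{z_1,\dots,z_t\}$. Each $A_t$ is ancestral. Call a path **hidden** if all its interior vertices are latent.

Fix $t\ge1$, and let $o\in\{u,v\}$ be on the side of $z_t$. By faithfulness, $D$ does not explain $(o,z_t;A_t)$. So $D^m(A_t)$ has a hidden path from $o$ to $z_t$. Since $D$ is acyclic and $A_{t-1}$ is ancestral, $z_t$ has no child in $\mathrm{An}(A_t)$. Its neighbors in $D^m(A_t)$ are therefore its parents, and these form a clique. It follows that

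$$\text{every latent parent of }z_t\text{ is joined to }o\text{ by a hidden path in }D^m(A_t).\tag{4}$$

Every vertex of $Y$ is joined to a latent parent of $x$ by a path of latent vertices in $D^m(A_1)$. By (4) with $t=1$, it is joined to $u$ by a hidden path in $D^m(A_1)$, and hence in every $D^m(A_t)$ with $t\ge1$.

Now let $z_t$ be on the side of $v$. A path in $D^m(A_t)$ from $z_t$ to $Y$ avoiding $A_{t-1}$ would be hidden, and its second vertex would be a latent parent of $z_t$. With (4), this would give a hidden path from $v$ to $u$. That is impossible, because $D$ explains $(u,v;A_t)$ by (F2). So $X_{z_t}$ is independent of $X_Y$ given $X_{A_{t-1}}$.

For every $t$, put $\eta_t=X_{z_t}^{A_{t-1}}$. By normality, $\eta_t=X_{z_t}-E(X_{z_t}\mid X_{A_{t-1}})$. When $z_t$ is on the side of $v$, the independence just proved gives $E(\eta_t\mid X_{A_{t-1}},X_Y)=0$, and hence $P\eta_t=0$.

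Finally, let $z\in A$ be on the side of $v$. The $\eta_t$ form an orthogonal basis of the orthogonal complement of $\operatorname{span}X_W$ in $\operatorname{span}X_A$. The two sides of $A$ are uncorrelated. So the expansion of $X_z^W$ uses only those $\eta_t$ with $z_t$ on the side of $v$, and $PX_z^W=0$. ∴

**Theorem 2:** For each $k\ge2$, there is a neighborhood of $\Sigma^*$ in $M(G_k)$ in which every faithful $\Sigma$ has the following property. Let $D$ be a latent graph such that either

(i) some linear SEM on $D$, possibly with feedback, has covariance matrix $\Sigma$ on the measured variables, or

(ii) some recursive SEM on $D$, possibly nonlinear, has distribution $N(0,\Sigma)$ on the measured variables.

Then for all $p\ne q$, $D$ explains at most $k2^{k-3}$ of the $3^{k-2}$ zero partial correlations between $a_p$ and $b_q$. In particular, it explains at most a fraction

$$\frac k2\left(\frac23\right)^{k-2}$$

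of all the zero partial correlations of $\Sigma$.

**Proof.** The argument uses finitely many strict inequalities between continuous functions of $\Sigma$. They hold at $\Sigma^*$ by Lemma 4, and the list of them does not depend on $D$. Take a neighborhood on which they all hold.

Put $u=a_p$ and $v=b_q$. Fix a set $E$ of $m$ indices other than $p$ and $q$. For $I\subseteq E$, let

$$A(I)=\{u,v\}\cup\{a_i:i\in I\}\cup\{b_i:i\in E\setminus I\}.$$

Let $\mathcal A$ be the family of those $A(I)$ for which $D$ explains $(u,v;A(I))$. It suffices to prove

$$|\mathcal A|\le m+1,\tag{5}$$

because $\sum_m\binom{k-2}{m}(m+1)=k2^{k-3}$.

From now on, regard every variable other than $u$, $v$ and the $a_i,b_i$ with $i\in E$ as latent. Adding a measured vertex to $A(I)$ then creates a pair $\{a_i,b_i\}$. By (F1) and faithfulness, every member of $\mathcal A$ is ancestral.

*Case (i).* Suppose $A=A(I_1)$ and $A'=A(I_2)$ are in $\mathcal A$, and that $I=I_1\setminus I_2$ and $J=I_2\setminus I_1$ are both nonempty. Put $W=A\cap A'$.

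Under $\Sigma^*$, the two sides of $A$ are uncorrelated and each has a constant nonzero correlation. So $r_u^A$ involves only the $a$'s in $A$, and gives all of them except $u$ the same nonzero coefficient. The analogous facts hold for $v$ and for $A'$. Thus at $\Sigma^*$ the variables

$$(r_u^A)^W,\quad(r_v^A)^W,\quad(r_u^{A'})^W,\quad(r_v^{A'})^W$$

are nonzero multiples of $\alpha_I,\beta_J,\alpha_J,\beta_I$, respectively. For general $\Sigma$, divide them by these four fixed multipliers and call the results $e,f,e',f'$.

By Lemma 4, (1) fails at $\Sigma^*$, and so it fails at $\Sigma$. This contradicts Lemmas 1 and 2. The index sets of the members of $\mathcal A$ therefore form a chain, which proves (5).

*Case (ii).* For distinct $A,A'\in\mathcal A$, call a vertex of $A\setminus A'$ **initial** if all its other measured ancestors lie in $A\cap A'$. We claim that

$$\text{an initial vertex of }A\setminus A'\text{ and an initial vertex of }A'\setminus A\text{ lie on opposite sides.}\tag{6}$$

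Suppose instead that they are $a_i$ and $a_j$. Then $i\ne j$, $b_j\in A$ and $b_i\in A'$. With $W=A\cap A'$, Lemma 5 lets us apply Lemma 1 to

$$e=X_{a_i}^W,\quad f=X_{b_j}^W,\quad e'=X_{a_j}^W,\quad f'=X_{b_i}^W.$$

This contradicts the inequality of Lemma 4 for $I=\{i\}$, $J=\{j\}$. Exchanging the sides handles the case of two $b$'s, and proves (6).

Fix a topological order of the measured vertices. A **fork at** $x$ is a set $B$ of vertices preceding $x$ with the following property: two members of $\mathcal A$ have $B$ as their set of vertices preceding $x$, and exactly one of the two contains $x$. The forks are the branching nodes of the binary tree that sorts $\mathcal A$ by testing the vertices in order. So if $\mathcal A$ is nonempty, there are $|\mathcal A|-1$ forks.

There is no fork at $u$ or $v$. There is none at the later of $a_i$ and $b_i$, whose membership is determined by the earlier one. This leaves $m$ vertices, so (5) follows if no vertex has two forks.

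Suppose $B\ne B'$ are forks at $x$. Let $z$ be the first vertex at which they differ, say $z\in B\setminus B'$. Both $B$ and $B'$ contain the other measured ancestors of $x$, since each extends to an ancestral set containing $x$. Both also contain the other measured ancestors of $z$, since these lie in $B$ and precede $z$. We thus have four members of $\mathcal A$, all containing these ancestors, that realize all four patterns of membership of $x$ and $z$.

If $x$ and $z$ are on the same side, compare the member containing $z$ but not $x$ with the member containing $x$ but not $z$. This contradicts (6).

If they are on opposite sides, let $A$ be the member containing both and $A'$ the member containing neither. Then $A\setminus A'$ has an initial vertex on each side. The first vertex of the nonempty set $A'\setminus A$ is initial as well, which again contradicts (6). ∴

The triangular factorization of Spirtes et al. (1996) shows that these bounds cannot be much improved.

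**Theorem 3:** Let $k\ge2$ and $p\ne q$. There is an acyclic latent graph $D$ with $M(G_k)\subseteq M(D)$ that explains exactly $k2^{k-3}$ of the entailed statements about $a_p$ and $b_q$. It explains a fraction

$$\frac{k+4}{12}\left(\frac23\right)^{k-2}$$

of all the statements entailed by $G_k$.

**Proof.** Renumber so that $p=1$ and $q=k$. Form $H$ from $G_k$ by adding the edges $a_ib_j$ with $i>j$. Then $a_1,\dots,a_k,b_1,\dots,b_k$ is a perfect elimination ordering of $H$. Take $D=D(H)$.

By (3), an entailed statement $(x,y;A)$ is explained exactly when every index of an $a$ in $A$ is less than every index of a $b$ in $A$. For $a_1$ and $b_k$ this gives equality in (5) for every $E$, which proves the first claim.

For a fixed set of $m$ indices, the number of explained statements using exactly those indices is $\sum_l l(m-l)=\binom m3+\binom m2$. Summing over index sets gives

$$\binom k3 2^{k-3}+\binom k2 2^{k-2}=\frac{k(k-1)(k+4)2^{k-3}}6.$$

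Divide by $k(k-1)3^{k-2}$. ∴

With forty measured variables, Theorem 2 already gives a normal distribution for which no model in either class explains even one percent of the zero partial correlations, although a path diagram entails all of them. For these distributions, direct effects together with either feedback or nonlinearity improve on the triangular construction by less than a factor of six. For a prescribed pair of variables they give no improvement.

These results have three limits. The formula in Theorem 1 is proved only for linear models and for diagrams without directed edges. Theorem 2 does not cover models that are both nonlinear and cyclic. It also concerns exact reproduction of the distribution, in a neighborhood that depends on $k$.

## Appendix

In a directed graph $D$, $\mathrm{An}(A)$ is the set of ancestors of members of $A$, including $A$ itself. The **family** of a vertex consists of the vertex and its parents. The **moral graph** $D^m(A)$ is the undirected graph on $\mathrm{An}(A)$ in which two vertices are adjacent if they belong to the family of some member of $\mathrm{An}(A)$. We use d-separation in the following equivalent form, due to Lauritzen et al. (1990) for acyclic graphs and noted by Spirtes (1995) to hold for cyclic graphs too.

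**(M)** For disjoint sets $X,Y,Z$, the sets $X$ and $Y$ are d-separated given $Z$ if and only if every path from $X$ to $Y$ in $D^m(X\cup Y\cup Z)$ meets $Z$.

A **linear SEM on** $D$ is a system $X=BX+\varepsilon$. Here $B_{ww'}=0$ unless $w'\to w$ is an edge, $\mathrm{Id}-B$ is invertible, and the errors are uncorrelated with finite positive variances. In such a model, d-separation implies a zero partial correlation (Spirtes 1995).

A **recursive SEM on** an acyclic graph $D$ has equations $X_w=F_w(X_{\mathrm{pa}(w)},\varepsilon_w)$, where $\mathrm{pa}(w)$ is the set of parents of $w$. The errors are mutually independent and the functions $F_w$ are measurable. Errors and latent variables may take values in any standard Borel spaces. In such a model, d-separation implies conditional independence (Lauritzen et al. 1990).

An undirected graph is **chordal** if it has no induced cycle of length at least four. A chordal graph has a **perfect elimination ordering**, in which the later neighbors of each vertex form a clique. In that ordering, the Cholesky factor of a positive definite matrix vanishing at the non-edges also vanishes at the non-edges (Rose 1970). We also use the following theorem of Parra and Scheffler (1997).

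**(PS)** Let $\Gamma$ be a maximal family of pairwise non-crossing minimal separators of a connected graph. Making each member of $\Gamma$ a clique produces a chordal graph whose minimal separators are exactly the members of $\Gamma$.

A chordal graph on $n$ vertices has fewer than $n$ minimal separators, so $|\Gamma|<n$.
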